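# Critical solutions of nonlinear equations: short proofs of the error bound and stability theorems

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov, Kurennoy and Solodov proved that a solution of a finite-dimensional equation is noncritical if and only if it admits a local Lipschitzian error bound, and if and only if it is upper Lipschitz stable. They assumed the mapping to be continuous near the solution, and strictly differentiable at it with respect to the null set. We prove this theorem in a few lines, directly from the definitions of the tangent cones, and without the continuity assumption. We also give a short proof of their stability theorem: if the mapping is twice differentiable and 2-regular in a null direction of its derivative, then the equation is solvable, with a square-root estimate, for all right-hand sides in a star-like set with nonempty interior. This second proof uses only Taylor's formula and Brouwer's fixed point theorem.

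**Keywords** Nonlinear equations · Error bound · Critical solutions · Clarke regularity · Stability · 2-Regularity

**Mathematics Subject Classification** 49J53 · 47J07 · 90C31

## 1 Introduction

Let $\Phi:\mathbb R^p\to\mathbb R^q$ be differentiable at a solution $\bar u$ of the equation

$$\Phi(u)=0, \tag{1}$$

and write

$$S=\Phi^{-1}(0),\qquad A=\Phi'(\bar u),\qquad d(u)=\operatorname{dist}(u,S).$$

Two cones describe $S$ near $\bar u$ [14, Definitions 6.1 and 6.25]. The *contingent cone* $T$ consists of those $v$ for which $\bar u+t_kv^k\in S$ along some sequences $t_k\to0+$ and $v^k\to v$. The *regular (Clarke) tangent cone* $\widehat T$ consists of those $v$ for which

$$d(\hat u+tv)=o(t)\quad\text{as } t\to0+ \text{ and } \hat u\in S \text{ tends to }\bar u. \tag{2}$$

Taking $\hat u=\bar u$ shows that $\widehat T\subset T$. The set $S$ is *Clarke-regular* at $\bar u$ if $\widehat T=T$ [7, Definition 2.4.6].

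**Definition 1** ([13]) The solution $\bar u$ is *noncritical* if $S$ is Clarke-regular at $\bar u$ and $T=\ker A$. It is *critical* in all other cases.

This notion, which extends that of a critical Lagrange multiplier, is due to Izmailov, Kurennoy and Solodov. Their main theorem [13, Theorem 2] identifies noncriticality with a local Lipschitzian error bound, for mappings continuous near $\bar u$ and strictly differentiable at $\bar u$ with respect to $S$.

Their proof obtains the error bound from projections and normal cones. For the converse, it combines a lemma on distances along nontangent rays, a description of $\widehat T$ through contingent cones at nearby points, and a diagonal choice of stepsizes. The equality $T=\ker A$ is then verified separately.

In Sect. 2 we show that all of this can be dropped. Noncriticality amounts to the single inclusion $\ker A\subset\widehat T$, and (2) is already a distance estimate. The error bound yields (2) in one line. Conversely, (2) is incompatible with any sequence violating the error bound. The argument cites no result, and does not need continuity of $\Phi$ near $\bar u$.

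The other principal result of [13], Theorem 5 there, concerns stability under 2-regularity in a direction of $\ker A$. It is derived from the implicit function theorem of [11], a covering theorem, and a lemma on unions of parabolic curves. In Sect. 3 we prove it directly, for $\Phi$ differentiable near $\bar u$ and twice differentiable at $\bar u$.

Both theorems belong to [13], and our techniques have precedents. Normalizing the displacement from a nearby solution and passing to a limit is done in [13], and earlier in the study of weak sharp minima [15]. Difference quotients with a moving base point also underlie the theory of strictly smooth sets; see [10]. The rescaling in Sect. 3 is the classical blow-up of bifurcation theory [6]. Rescaling is combined with Brouwer's theorem in second-order openness arguments [1, Chapter 20]; see also [4] for related solvability results. Square-root estimates under 2-regularity go back to Avakov [5].

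The error bound theorem has been extended to constrained and less smooth equations in [8], and extensions of the stability theorem are studied in [2, 3, 9, 12]. Our step-by-step comparison is with [13]. We have not examined the proofs in these more general settings, and we claim no priority for individual steps or for the weaker smoothness assumptions.

As for notation, norms are Euclidean, $B(w,\delta)$ is an open ball, and $I$ is the identity. A set $W$ is star-like with respect to $0$ if $tW\subset W$ for all $t\in[0,1]$.

## 2 The error bound at noncritical solutions

Following [13], we call $\Phi$ *strictly differentiable at $\bar u$ with respect to $S$* if it is differentiable at $\bar u$ and

$$\|\Phi(u)-A(u-\hat u)\|=o(\|u-\hat u\|) \tag{3}$$

as $u\in\mathbb R^p$ and $\hat u\in S$ tend to $\bar u$.

**Theorem 1** *Suppose that $\Phi:\mathbb R^p\to\mathbb R^q$ is strictly differentiable with respect to $S$ at a solution $\bar u$ of (1). Then each of the following properties implies the other two:*

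*(a) $\bar u$ is noncritical.*

*(b) $d(u)=O(\|\Phi(u)\|)$ as $u\to\bar u$.*

*(c) The solutions $u(w)$ of $\Phi(u)=w$ that lie in a sufficiently small neighborhood of $\bar u$ satisfy $d(u(w))=O(\|w\|)$ as $w\to0$.*

As in [13], property (c) does not assert that such solutions exist.

*Proof* Properties (b) and (c) turn into each other under the substitution $w=\Phi(u)$, since $\Phi(u)\to0$ as $u\to\bar u$.

By (3), whenever $\hat u^k\in S$, $\hat u^k\to\bar u$, $t_k\to0+$ and $v^k\to v$, we have

$$\Phi(\hat u^k+t_kv^k)/t_k\to Av. \tag{4}$$

With $\hat u^k=\bar u$, this gives $T\subset\ker A$. Hence $\widehat T\subset T\subset\ker A$, and (a) means exactly that $\ker A\subset\widehat T$.

Let (b) hold, and let $v\in\ker A$. As $t\to0+$ and $\hat u\in S$ tends to $\bar u$, (b) and (3) give

$$d(\hat u+tv)=O(\|\Phi(\hat u+tv)\|)=o(t).$$

Thus $v\in\widehat T$, which proves (a).

Let (a) hold and (b) fail. Then there are $u^k\to\bar u$ with $t_k:=d(u^k)>k\|\Phi(u^k)\|$, and $t_k\to0+$. By the definition of distance, we can write $u^k=\hat u^k+t_kv^k$ with $\hat u^k\in S$ and $\|v^k\|\le2$. Then $\hat u^k\to\bar u$, and along a subsequence $v^k$ tends to some $v$. By (4), $Av=0$, so $v\in\widehat T$. But now (2) gives

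$$t_k=d(u^k)\le d(\hat u^k+t_kv)+t_k\|v^k-v\|=o(t_k),$$

a contradiction. □

*Remark 1* The continuity of $\Phi$ near $\bar u$ assumed in [13] serves to make $S$ closed near $\bar u$. The proof above does not use closedness, which in any case follows from (3). Indeed, $\|\Phi(u)\|\le(\|A\|+1)\|u-\hat u\|$ for all $u$ and $\hat u\in S$ near $\bar u$. Hence $\Phi$ vanishes at every point of the closure of $S$ near $\bar u$.

*Remark 2* For Clarke regularity, [13] refers both to the definition used above and to [14, Definition 6.4], which is phrased in terms of normals. A vector $\nu$ is a *regular normal* at $\hat u\in S$ if $\langle\nu,u-\hat u\rangle\le o(\|u-\hat u\|)$ for $u\in S$; equivalently, $\nu$ is polar to the contingent cone at $\hat u$. The second definition asks that $S$ be closed near $\bar u$, and that every limit $\nu$ of regular normals $\nu^k$ at points $\hat u^k\to\bar u$ be a regular normal at $\bar u$.

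For locally closed sets the two definitions agree [14, Corollary 6.29], a fact also used in [13]. By Remark 1, Theorem 1 therefore holds with either. For completeness, we check this without the citation.

Assume (b), so that $\widehat T=T=\ker A$. Take $\nu^k\to\nu$ as above, and $v\in T$. For large $k$ and small $t>0$, let $u$ be a point of $S$ nearest to $\hat u^k+tv$. Then $\|u-\hat u^k\|\le2t\|v\|$. Hence, for some $t=t_k\in(0,1/k)$,

$$t_k\langle\nu^k,v\rangle\le\langle\nu^k,u-\hat u^k\rangle+\|\nu^k\|\,d(\hat u^k+t_kv)\le t_k/k+\|\nu^k\|\,d(\hat u^k+t_kv).$$

Dividing by $t_k$ and using (2), we get $\langle\nu,v\rangle\le0$. Thus $\nu$ is a regular normal at $\bar u$.

For the converse, argue as in [13]. In the last paragraph of the proof of Theorem 1, take $\hat u^k$ nearest to $u^k$. Then $\|v^k\|=1$, and $2t_k\langle v^k,u-\hat u^k\rangle\le\|u-\hat u^k\|^2$ for all $u\in S$. So $v^k$ is a regular normal at $\hat u^k$, and the unit vector $v\in\ker A$ is polar to $T=\ker A$. This is impossible.

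## 3 Stability under 2-regularity

Now let $\Phi$ be twice differentiable at $\bar u$. Set $H=\Phi''(\bar u)$, and let $\Pi$ be the orthogonal projector onto $(\operatorname{im}A)^\perp$. The mapping $\Phi$ is *2-regular* at $\bar u$ in a direction $\bar v$ if the linear operator

$$\Psi=A+\Pi H[\bar v,\cdot\,]$$

maps $\mathbb R^p$ onto $\mathbb R^q$. As explained in [13, Sect. 3], if $p=q$ and $A$ is singular, this can hold with $\bar v\in\ker A$ only at a critical solution.

The next statement contains [13, Theorem 5], where the second derivative is required to exist near $\bar u$ and to be continuous at $\bar u$.

**Theorem 2** *Suppose that $\Phi:\mathbb R^p\to\mathbb R^q$ is differentiable near a solution $\bar u$ of (1), twice differentiable at $\bar u$, and 2-regular at $\bar u$ in a direction $\bar v\in\ker A$.*

*Then there are constants $C,\varepsilon,\delta>0$ and a convex set $W\ni0$ (hence star-like with respect to $0$) such that $B(\varepsilon\Pi H[\bar v,\bar v],\delta)\subset W$, and for each $w\in W$ the equation $\Phi(u)=w$ has a solution $u(w)$ with*

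$$\|u(w)-\bar u\|\le C\rho(w),\qquad\text{where }\ \rho(w)=\|(I-\Pi)w\|+\sqrt{\|\Pi w\|}. \tag{5}$$

We use Brouwer's theorem in its standard form: a continuous mapping of a closed Euclidean ball into itself has a fixed point.

*Proof* Set $\bar w=\frac12\Pi H[\bar v,\bar v]$, and choose a matrix $R$ with $\Psi R=I$. For $t\in(0,1]$, define the invertible operator

$$E_t=t^{-1}(I-\Pi)+t^{-2}\Pi.$$

Since $\Pi A=0$, Taylor's formula gives

$$E_t\Phi(\bar u+tv)\to Av+\tfrac12\Pi H[v,v]\quad\text{as }t\to0+,$$

uniformly for $v$ in bounded sets. At $v=\bar v+Ry$ the limit equals $\bar w+y+\frac12\Pi H[Ry,Ry]$, because $A\bar v=0$ and $\Psi R=I$.

Fix $r>0$, $r\ne\|\bar w\|$, so small that $\|\Pi H[Ry,Ry]\|\le r$ whenever $\|y\|\le2r$. Then there is $\tau\in(0,1]$ such that, for every $t\in(0,\tau]$, the mapping

$$e_t(y)=E_t\Phi(\bar u+t(\bar v+Ry))-\bar w-y$$

is continuous on the ball $\|y\|\le2r$ and satisfies $\|e_t(y)\|\le r$ there.

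If $\|E_tw-\bar w\|\le r$, then $y\mapsto E_tw-\bar w-e_t(y)$ maps this ball into itself. Any fixed point $y$ satisfies $\Phi(\bar u+t(\bar v+Ry))=w$. With $c=\|\bar v\|+2r\|R\|$, we have proved that

$$0<t\le\tau,\quad\|E_tw-\bar w\|\le r\quad\Longrightarrow\quad\Phi(u)=w\ \text{ for some $u$ with }\|u-\bar u\|\le ct. \tag{6}$$

Define

$$W=\{s^2z\mid 0\le s\le\tau,\ \|z-\bar w\|\le r\}.$$

This is the convex hull of $0$ and a closed ball, and it contains the required ball with $\varepsilon=\tau^2/2$ and $\delta=\tau^2r$. For $w=0$, take $u(w)=\bar u$.

For $w=s^2z\in W\setminus\{0\}$, since $\Pi\bar w=\bar w$ and $s\le1$, we have

$$\|E_sw-\bar w\|=\|(s(I-\Pi)+\Pi)(z-\bar w)\|\le r.$$

On the other hand, $\|E_tw\|\ge\|w\|/t\to\infty$ as $t\to0+$. Hence, for some $t\in(0,s]$, the point $E_tw$ lies on the sphere of radius $r$ around $\bar w$. This sphere does not contain $0$, so the minimum $m$ of $\rho$ on it is positive. Therefore

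$$m\le\rho(E_tw)=\rho(w)/t,$$

and (6) yields (5) with $C=c/m$. □

*Remark 3* The last step used only that $\|E_sw-\bar w\|\le r$ for some $s\in(0,\tau]$. Solvability and estimate (5) therefore hold, with the same $C$, on the larger set

$$\{s(I-\Pi)z+s^2\Pi z\mid 0\le s\le\tau,\ \|z-\bar w\|\le r\}.$$

This is a union of parabolic arcs of the kind considered in [13, (45)].
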